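\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{myrem}{Remark}
\newcommand{\ADSB}{\mathcal{ADSB}}
\newcommand{\ADCB}{\mathcal{ADCB}}
\newcommand{\TS}{\mathcal{TS}}
\newcommand{\diag}{\mathrm{diag}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Synchronization for Multi-Weighted and Directed Networks with Close Left Eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider identical one-sided Lipschitz systems coupled through two strongly connected digraphs, with positive diagonal inner matrices. A theorem of Liu gives an explicit coupling threshold for exponential synchronization, provided that the normalized left null vectors of the two coupling matrices lie within an explicit Chebyshev distance. We give a short, self-contained proof with the same distance and the same threshold. It rests on the two usual formulas for a covariance: one controls the coupling by a single application of H\"older's inequality, and the other controls the node dynamics. The proof covers equality in the distance condition, and it extends to any number of coupling matrices that satisfy this condition in pairs. The pinning theorem is proved in the same way. A four-node example shows that, without the distance condition, there need be no threshold depending only on the matrices and the one-sided Lipschitz constant.
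\end{abstract}

\section{Introduction}
Synchronization of a directed network is commonly proved by weighting its nodes with the normalized left eigenvector (NLEVec) for the zero eigenvalue of the coupling matrix \cite{wu2005}, \cite{luchen2006}. The same weights serve in pinning control \cite{chenliulu2007}.

In a complex network with multi-weights, such as a city served by several kinds of transport \cite{an2014}, each coupling matrix has its own NLEVec. Wu \cite{wu2020} reduced synchronization of such networks to a matrix inequality, and verified it for balanced graphs and for commuting normal Laplacians. Liu \cite[Theorem 3]{liu2021} treated two general strongly connected graphs whose NLEVec are close, and his theorem is our subject. His proof differentiates the distance to a dummy node, passes to Kronecker products, and estimates a perturbation matrix through a chain of matrix norms. Other work weights each state component separately \cite{xuliu}. This seems to offer a shorter route with no closeness condition, but it does not under the hypotheses of \cite{liu2021}; see Remark \ref{rot}.

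We keep those hypotheses: one-sided Lipschitz nodes, strongly connected graphs and positive diagonal inner matrices. We also keep Liu's idea of perturbing the NLEVec, and his Lyapunov function, since both are built into the statement. The contributions are the following.

1. We prove the theorem, with its constants, from the covariance identity (\ref{cov}). The perturbation estimate becomes a bound on one scalar sum, and the dummy node and the Kronecker products disappear. The estimate is strict when the closeness condition holds with equality, where the original one gives only semidefiniteness.

2. The proof does not need normalized weights. It therefore applies to any number of coupling matrices, assuming Liu's condition for each pair.

3. We show that the closeness condition cannot simply be deleted: two couplings that each synchronize a network may fail to do so together. This disproves the conjecture in \cite{liu2021} that strong connectivity alone makes the multi-weighted network synchronize faster.

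Section \ref{single} gives the estimates for one matrix, Section \ref{multi} applies them to networks, and Section \ref{con} concludes. The whole proof of the main theorem is in Sections \ref{ssync} and \ref{msync}.

\section{Allowable weights for a single-weighted and directed network}\label{single}

The question of this section is: \emph{how far may the node weights move from the NLEVec while the coupling stays dissipative?}

Let $N\ge2$. A \emph{coupling matrix} is a matrix $G\in\mathbb{R}^{N\times N}$ with nonnegative off-diagonal entries, zero row sums and a strongly connected graph. Its NLEVec is the unique vector $\xi$ with $\xi^TG=0$ and $\sum_i\xi_i=1$; it is positive by the Perron--Frobenius theorem. We write $\|G\|_1$ for the largest absolute column sum, so that
\begin{align}\label{l1}
\|Gy\|_1\le\|G\|_1\|y\|_1\le\sqrt N\,\|G\|_1\|y\|_2.
\end{align}
Put ${\bf 1}=(1,\dots,1)^T$ and $\TS=\{y\in\mathbb{R}^N: y^T{\bf 1}=0\}$.

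\subsection{Synchronization problem}\label{ssync}

For a positive vector $\theta$ with $\sum_i\theta_i=1$, let $\Theta=\diag(\theta)$ and $P=\Theta-\theta\theta^T$. Then $u^TPv$ is the covariance of $u$ and $v$ under $\theta$, and expanding the products gives
\begin{align}\label{cov}
u^TPv&=\sum_i\theta_i(u_i-\theta^Tu)v_i\nonumber\\
&=\sum_{i<j}\theta_i\theta_j(u_i-u_j)(v_i-v_j).
\end{align}
As in \cite{liu2021}, set $G_\theta=(PG+G^TP)/2$ and
\begin{align*}
\lambda_2(G_\theta)=\max\{y^TG_\theta y:\ y\in\TS,\ \|y\|_2=1\}.
\end{align*}
The matrix $(\xi_iG_{ij})$ has zero row and column sums, which gives the standard identity
\begin{align}\label{dir}
y^TG_\xi y=\sum_i\xi_iy_i(Gy)_i=-\frac12\sum_{i\ne j}\xi_iG_{ij}(y_i-y_j)^2.
\end{align}
By connectivity this is negative unless $y$ is constant. Hence $\lambda_2(G_\xi)<0$, and the following number is positive.

\begin{mydef}[\cite{liu2021}]
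The allowable deviation synchronization bound of $G$ is
\begin{align*}
\ADSB(G)=\frac{|\lambda_2(G_\xi)|}{2\sqrt N\,\|G\|_1}.
\end{align*}
\end{mydef}

\begin{mylem}\label{key}
Let $p$ be a positive vector with $\|p-\xi\|_\infty\le\ADSB(G)$. Put $s=\sum_ip_i$ and $\theta=p/s$. Then
\begin{align*}
s\,\lambda_2(G_\theta)\le(1-1/\sqrt2)\,\lambda_2(G_\xi)<0.
\end{align*}
\end{mylem}

\begin{proof}
Take a unit vector $y\in\TS$ and let $x_i=y_i-\theta^Ty$. Since $\theta^Ty$ is an average of the $y_j$, we have $|x_i|\le\max_j|y_i-y_j|\le\sqrt2$. By the first formula in (\ref{cov}), then $\xi^TGy=0$, and then (\ref{l1}),
\begin{align}
s\,y^TG_\theta y&=\sum_ip_ix_i(Gy)_i\nonumber\\
&=y^TG_\xi y+\sum_i(p_i-\xi_i)\,x_i\,(Gy)_i\label{split}\\
&\le\lambda_2(G_\xi)+\ADSB(G)\cdot\sqrt2\cdot\sqrt N\|G\|_1.\nonumber
\end{align}
The last term equals $|\lambda_2(G_\xi)|/\sqrt2$.
\end{proof}

\begin{myrem}\label{compare}
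For $s=1$, (\ref{split}) is a scalar form of the matrix splitting in \cite{liu2021}. There the error matrix is bounded by its spectral norm, which is converted to a column norm, factored, and divided into a diagonal and a rank-one part \cite[(8)]{liu2021}. These two parts are the two terms of $x_i$. Keeping them together removes those steps and replaces the factor $2$ by $\sqrt2$. With the factor $2$, one obtains only $\lambda_2(G_\theta)\le0$ when $\|\theta-\xi\|_\infty=\ADSB(G)$.
\end{myrem}

\subsection{Control problem}

Let $\tilde G=G-\diag(d,0,\dots,0)$ with $d>0$, and put ${}_\theta\tilde G=(\Theta\tilde G+\tilde G^T\Theta)/2$. The quadratic form of ${}_\xi\tilde G$ is (\ref{dir}) minus $d\xi_1y_1^2$, so its largest eigenvalue $\lambda_{\max}({}_\xi\tilde G)$ is negative.

\begin{mydef}[\cite{liu2021}]
The allowable deviation control bound of $\tilde G$ is
\begin{align*}
\ADCB(\tilde G)=\frac{|\lambda_{\max}({}_\xi\tilde G)|}{\sqrt N\,\|\tilde G\|_1}.
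\end{align*}
\end{mydef}

\begin{mylem}\label{keyc}
If $\|\theta-\xi\|_\infty\le\ADCB(\tilde G)$, then ${}_\theta\tilde G$ is negative definite.
\end{mylem}

\begin{proof}
A unit vector $y\in\mathbb{R}^N$ has $\|y\|_\infty\le1$ and $\|y\|_1\le\sqrt N$, and these are not both equalities since $N\ge2$. Therefore
\begin{align*}
&y^T({}_\theta\tilde G)y=y^T({}_\xi\tilde G)y+\sum_i(\theta_i-\xi_i)\,y_i\,(\tilde Gy)_i\\
&\quad\le\lambda_{\max}({}_\xi\tilde G)+\ADCB(\tilde G)\|y\|_\infty\|\tilde G\|_1\|y\|_1<0.\qedhere
\end{align*}
\end{proof}

\section{Synchronization and control with several directed couplings}\label{multi}

We study the network
\begin{align}\label{net}
\dot z_i=h(z_i)+c\sum_{m=1}^M\sum_{j=1}^NG^m_{ij}\Gamma^mz_j,\quad i=1,\dots,N,
\end{align}
with states $z_i(t)\in\mathbb{R}^n$ and strength $c>0$. Each $G^m$ is a coupling matrix with NLEVec $\xi^m$, and $\Gamma^m=\diag(\gamma^m_1,\dots,\gamma^m_n)$ has positive diagonal entries. For some $L_h>0$ and all $a,b\in\mathbb{R}^n$,
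\begin{align}\label{quad}
(a-b)^T(h(a)-h(b))\le L_h\|a-b\|_2^2.
\end{align}
We abbreviate $r_m=\ADSB(G^m)$ and $\underline\gamma^m=\min_k\gamma^m_k$. For a positive normalized $\theta$, define
\begin{align}
V(t)&=\sum_{i<j}\theta_i\theta_j\|z_i(t)-z_j(t)\|_2^2,\label{V}\\
\kappa&=L_h+c\sum_{m=1}^M\lambda_2(G^m_\theta)\,\underline\gamma^m/\|\Theta-\theta\theta^T\|_2.\label{kappa}
\end{align}

\subsection{Synchronization with two coupling matrices}\label{msync}

\begin{mythm}[{Liu \cite[Theorem 3]{liu2021}}]\label{main}
Consider (\ref{net}) with $M=2$, and assume
\begin{align}\label{close}
D:=\|\xi^1-\xi^2\|_\infty\le r_1+r_2.
\end{align}
Then there are $\mu^1,\mu^2\ge0$ with
\begin{align}\label{mu}
\mu^1+\mu^2=1,\quad \mu^1D\le r_2,\quad \mu^2D\le r_1.
\end{align}
For every such pair, $\theta=\mu^1\xi^1+\mu^2\xi^2$ has $\lambda_2(G^m_\theta)<0$ for $m=1,2$, and every solution satisfies
\begin{align}\label{decay}
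V(t)\le e^{2\kappa t}V(0),\quad t\ge0.
\end{align}
Thus the network synchronizes exponentially whenever $\kappa<0$, and this holds for all sufficiently large $c$.
\end{mythm}

\begin{proof}
The pair $(\mu^1,\mu^2)=(r_2,r_1)/(r_1+r_2)$ satisfies (\ref{mu}). For any pair satisfying (\ref{mu}), $\|\theta-\xi^1\|_\infty=\mu^2D\le r_1$ and $\|\theta-\xi^2\|_\infty=\mu^1D\le r_2$. Lemma \ref{key} with $p=\theta$ gives $\lambda_2(G^m_\theta)<0$.

Let $u_k\in\mathbb{R}^N$ list the $k$th components of $z_1,\dots,z_N$, and let $y_k$ be its orthogonal projection onto $\TS$. By (\ref{cov}) and $P{\bf 1}=0$,
\begin{align*}
V=\sum_ku_k^TPu_k\le\|P\|_2\sum_k\|y_k\|_2^2.
\end{align*}
Insert (\ref{net}) into $\dot V/2=\sum_ku_k^TP\dot u_k$. Using the second formula in (\ref{cov}) for the node term, and $P{\bf 1}=G^m{\bf 1}=0$ for the coupling term, we get
\begin{align*}
\frac{\dot V}2&=\sum_{i<j}\theta_i\theta_j(z_i-z_j)^T(h(z_i)-h(z_j))\\
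&\qquad+c\sum_{m,k}\gamma^m_k\,y_k^TG^m_\theta y_k\\
&\le L_hV+c\sum_m\lambda_2(G^m_\theta)\,\underline\gamma^m\sum_k\|y_k\|_2^2\le\kappa V.
\end{align*}
Both inequalities use $\lambda_2(G^m_\theta)<0$. Integration gives (\ref{decay}), and so $\|z_i(t)-z_j(t)\|_2^2\le e^{2\kappa t}V(0)/(\theta_i\theta_j)$.
\end{proof}

\begin{myrem}
The function (\ref{V}) is twice the Lyapunov function of \cite{liu2021}. Writing such functions through pairwise differences is the method of Wu and Chua \cite{wuchua}; see also \cite{wu2005}, \cite{wu2020}. In this form (\ref{quad}) applies term by term, so $h$ is never evaluated at a dummy node and no such node is differentiated.
\end{myrem}

\subsection{Some discussions}

We first ask: \emph{what replaces (\ref{close}) when there are more than two matrices?}

\begin{mythm}\label{many}
Consider (\ref{net}) with any $M\ge1$, and assume $\|\xi^l-\xi^m\|_\infty\le r_l+r_m$ for all $l,m$. Let
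\begin{align}\label{mcshane}
p_i=\min_l(\xi^l_i+r_l),\qquad\theta=p/\|p\|_1.
\end{align}
Then $\lambda_2(G^m_\theta)<0$ for all $m$, and (\ref{decay}) holds. In particular, the network synchronizes exponentially for all sufficiently large $c$.
\end{mythm}

\begin{proof}
Clearly $0<p_i\le\xi^m_i+r_m$, and the assumption gives $p_i\ge\xi^m_i-r_m$. So Lemma \ref{key} applies to every $G^m$. The second paragraph of the proof of Theorem \ref{main} does not use $M=2$.
\end{proof}

\begin{myrem}
Formula (\ref{mcshane}) is the classical way to find a common point of pairwise intersecting Chebyshev balls, as in McShane's extension argument \cite{mcshane}. It is usable here because Lemma \ref{key} allows $s\ne1$. Three such balls with normalized centers need not share a normalized point. For instance, the balls of radius $\epsilon$ about $\frac{1-2\epsilon}3{\bf 1}+2\epsilon e_m$, where $e_1,e_2,e_3$ is the standard basis of $\mathbb{R}^3$, meet only at $\frac{1+\epsilon}3{\bf 1}$.
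\end{myrem}

Next we ask: \emph{could a still shorter proof ignore (\ref{close}) altogether?} It was conjectured in \cite{liu2021} that (\ref{close}) is unnecessary, and that strongly connected couplings always synchronize faster together than alone.

{\bf Example 1:} For $a,b>0$, consider the directed cycle
\begin{align*}
C(a,b)=\begin{bmatrix}-a&a&0&0\\0&-b&b&0\\0&0&-a&a\\b&0&0&-b\end{bmatrix}.
\end{align*}
Take $G^1=C(12,1)$, $G^2=C(1,12)$, $\Gamma^1=\diag(12,1)$ and $\Gamma^2=\diag(1,12)$. Given any $c>0$, let
\begin{align*}
h(x)=80c\,(-x_2,x_1)^T.
\end{align*}
The left side of (\ref{quad}) vanishes, so every $L_h>0$ is admissible. By Theorem \ref{many} with $M=1$ and $L_h$ small, either coupling alone synchronizes the network exponentially at this strength $c$.

With both couplings present, the first components are coupled by $12G^1+G^2=C(145,24)$, and the second by $G^1+12G^2=C(24,145)$. The subspace $z_3=-z_1$, $z_4=-z_2$ is invariant. On it, list the first components of $z_1,z_2$ and then their second components. The system is linear with matrix $cB$, where
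\begin{gather*}
B=\begin{bmatrix}A_1&-80I_2\\80I_2&A_2\end{bmatrix},\\
A_1=\begin{bmatrix}-145&145\\-24&-24\end{bmatrix},\quad
A_2=\begin{bmatrix}-24&24\\-145&-145\end{bmatrix}.
\end{gather*}
Its off-diagonal blocks are multiples of the identity, so
\begin{align*}
\det B&=\det(A_1A_2+6400I_2)\\
&=\det\begin{bmatrix}-11145&-24505\\4056&9304\end{bmatrix}=-4300800.
\end{align*}
Thus $\det(\lambda I_4-B)$ is negative at $\lambda=0$ and has a positive root. Along the corresponding solution, $(z_1-z_3,z_2-z_4)=2(z_1,z_2)$ grows exponentially.

Hence adding a strongly connected coupling can destroy synchronization, and for these matrices no threshold on $c$ can depend on $h$ through $L_h$ alone. Since $h$ was chosen after $c$, the example does not exclude thresholds that use more information on $h$, such as a two-sided Lipschitz constant. Related failures are known for added directed links \cite{pade} and for asymmetric matrix weights \cite{tuna}.

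\begin{myrem}\label{rot}
The technique of rearranging the variables, used in \cite{xuliu} and attributed there to Liu, weights the $k$th components by the NLEVec of $\sum_m\gamma^m_kG^m$. The coupling term is then negative by (\ref{dir}). In \cite[(19)]{xuliu}, the node term is bounded from (\ref{quad}) just as for common weights. That step is not valid in general when the weights depend on $k$. If it were, it would give a threshold for (\ref{net}) depending only on $L_h$ and the matrices, contrary to Example 1. We make no claim about the prescribed-time conclusions of \cite{xuliu}, where the gain is unbounded.
\end{myrem}

\subsection{Control with two coupling matrices}

Let $\dot z=h(z)$ be the target, and let $\tilde G^m=G^m-\diag(d^m,0,\dots,0)$ with $d^m>0$. Pinning the first node gives
\begin{align}\label{pin}
\dot z_i=h(z_i)+c\sum_{m=1}^2\sum_{j=1}^N\tilde G^m_{ij}\Gamma^m(z_j-z).
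\end{align}
Write $\tilde r_m=\ADCB(\tilde G^m)$.

\begin{mythm}[{Liu \cite[Theorem 5]{liu2021}}]
Assume $D=\|\xi^1-\xi^2\|_\infty\le\tilde r_1+\tilde r_2$. Then there are $\nu^1,\nu^2\ge0$ with $\nu^1+\nu^2=1$, $\nu^1D\le\tilde r_2$ and $\nu^2D\le\tilde r_1$. For every such pair and $\theta=\nu^1\xi^1+\nu^2\xi^2$, both matrices ${}_\theta\tilde G^m$ are negative definite. All errors $z_i-z$ in (\ref{pin}) decay exponentially if
\begin{align*}
\tilde\kappa:=L_h+c\sum_{m=1}^2\lambda_{\max}({}_\theta\tilde G^m)\,\underline\gamma^m/\max_i\theta_i<0.
\end{align*}
\end{mythm}

\begin{proof}
The pair $(\tilde r_2,\tilde r_1)/(\tilde r_1+\tilde r_2)$ is admissible. Every admissible pair gives $\|\theta-\xi^m\|_\infty\le\tilde r_m$, so Lemma \ref{keyc} applies. Let $y_k$ list the $k$th components of the errors, and put
\begin{align*}
W=\sum_i\theta_i\|z_i-z\|_2^2\le\max_i\theta_i\sum_k\|y_k\|_2^2.
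\end{align*}
By (\ref{quad}),
\begin{align*}
\frac{\dot W}2\le L_hW+c\sum_{m,k}\gamma^m_k\,y_k^T({}_\theta\tilde G^m)y_k\le\tilde\kappa W,
\end{align*}
and therefore $W(t)\le e^{2\tilde\kappa t}W(0)$.
\end{proof}

\section{Conclusion}\label{con}

Liu's synchronization theorem follows from writing one covariance in two ways. The centered form shows that weights near the NLEVec keep a coupling dissipative, and the pairwise form absorbs the node dynamics. The same argument handles any number of strongly connected couplings whose NLEVec satisfy his bound in pairs. Example 1 shows that a threshold in terms of $L_h$ and the matrices requires some compatibility between the couplings. We have not determined the weakest such condition, and we have not revisited the adaptive rules of \cite{liu2021}.

\end{document}
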